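# Certifying Low-Rank Optimality: The Limit of the Sum-of-Squares Hierarchy and a Sharp Regularization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-projection optimization certifies solutions of rank-constrained problems using a Frobenius regularizer, a semidefinite relaxation, and cuts or branching. We determine what these tools and their sum-of-squares strengthenings can certify for rank-$k$ least squares with $m\approx\delta n$ Gaussian measurements of an $n\times n$ matrix. We give a formula for the limit of the hierarchy, valid simultaneously for all bounded data vectors. When the data are noisy measurements of a rank-$k$ matrix, every fixed level has the same limiting value as the matrix perspective relaxation. Certification then has an explicit threshold in the regularization weight. Above it, the perspective relaxation is exact and one cut proves optimality. Below it, every fixed level leaves a constant gap, and cutting-plane and branch-and-bound proofs have exponential size, even where projected gradient descent finds the global optimum. Without noise, exactness at every weight and recovery of the signal begin at the same sampling ratio, which no fixed level improves.

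## 1. Introduction

Solving a rank-constrained problem to certifiable optimality involves two tasks: finding a good matrix and proving that no better one exists. Local methods often accomplish the first. For the second, Bertsimas, Cory-Wright and Pauphilet (2022) model rank by a projection matrix and add a regularizer. This yields a semidefinite relaxation and a convergent outer-approximation algorithm.

Their experiments raise three questions. The relaxation gap shrinks as regularization grows, so is regularization necessary for efficient certification? When the gap is positive, can a stronger relaxation or a better branching scheme close it at polynomial cost? And why, under weak regularization, does the gap vanish on the same instances where the underlying matrix is recovered?

In this work, we answer these questions for Gaussian measurements, for the sum-of-squares hierarchy and for disjunctive proofs built on their relaxation. The results use no complexity-theoretic assumption.

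### 1.1. Scope of the Analysis

Given a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ and $b\in\mathbb R^m$, we study

$$\mathrm{OPT}(b)=\min_{(X,Y)\in\mathcal Z}\ |\mathcal AX-b|^2+\lambda\|X\|_F^2,\qquad \mathcal Z=\{(X,Y):Y=Y^\top=Y^2,\ \operatorname{tr}Y=k,\ X=YX\}.\tag{1}$$

The feasible $X$ are the matrices of rank at most $k$. Our weight $\lambda$ is the parameter $1/\gamma$ of Bertsimas et al. (2022).

**Assumption 1.** The entries of $\mathcal A$ are independent $N(0,1/m)$ variables. The rank $k$ and weight $\lambda>0$ are fixed, and $m/n\to\delta\in(0,\infty)$ as $n\to\infty$.

**Notation:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The vector $\sigma(X)\in\mathbb R^k$ lists the $k$ largest singular values, $\operatorname{tail}(X)=\sum_{i>k}\sigma_i(X)$, and $[X]_k$ is a best rank-$k$ approximation. The all-ones vector is $\mathbf e$, and $\rho=2/\sqrt\delta$. Positive constants $c,C$ are independent of the dimension and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one, and $o_P(1)$ denotes convergence to zero in probability.

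### 1.2. Background and Literature Review

Our work draws on three areas.

#### 1.2.1. Certificates for Low-Rank Problems

**Convex relaxations:** The matrix perspective relaxation (Bertsimas et al. 2022, 2023a) replaces $\|X\|_F^2$ by the squared spectral $k$-support norm (Argyriou et al. 2012, McDonald et al. 2014). Pilanci et al. (2015) give sufficient conditions for exactness of its vector counterpart. Cory-Wright and Pauphilet (2026) strengthen it by lifting. Their basic lifted relaxation is implied by the first level of the hierarchy below.

**Cuts and branching:** Bertsimas et al. (2022) use outer approximation, and Bertsimas et al. (2023b) use eigenvector disjunctions.

#### 1.2.2. Recovery from Gaussian Measurements

Nuclear norm minimization recovers low-rank matrices (Recht et al. 2010) and has a sharp phase transition (Donoho et al. 2013, Amelunxen et al. 2014). Nonconvex methods succeed under restricted isometry (Jain et al. 2010). Agterberg and Vidal (2025) and McRae and Zhang (2026) give recent sharp analyses. These results concern particular estimators. They do not determine which lower bounds on (1) a hierarchy can prove.

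#### 1.2.3. Sum-of-Squares Lower Bounds

Pseudo-calibration (Barak et al. 2019) gives lower bounds for tensor PCA (Hopkins et al. 2017) and the Sherrington–Kirkpatrick model (Ghosh et al. 2020). Closest to our setting, Hsieh and Kothari (2022) study the refutation of random quadratic systems, a null version of rank-one sensing. They prove a degree-four lower bound, give low-degree evidence for higher degrees, and observe that refutation can be harder than recovery. We need more precise control, because the norm of a pseudo-solution enters the objective and determines the threshold.

We borrow the idea of hiding a solution near the edge of a spectrum from Bandeira et al. (2020). Pseudo-moments indexed by forests appear in Kunisky (2020), on the hypercube and with a different positivity argument. Our converse bound adapts the conditioning and reweighting arguments of Barak et al. (2011, 2017).

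### 1.3. Contributions and Structure

We make three contributions. First, we identify the limit of the hierarchy for arbitrary bounded data (Theorem 1). Second, for data generated by a rank-$k$ matrix, we show that the hierarchy collapses to the perspective relaxation, and we compute the threshold for exactness (Theorem 2). Third, we prove that exactness and recovery share a threshold in the noiseless model (Corollary 1). To our knowledge, these are the first sharp results on certifying rank-constrained least squares that cover every fixed level.

Section 2 defines the certificates, Section 3 treats arbitrary data, and Section 4 derives the threshold. Appendix A contains the omitted proofs, Appendix B constructs the pseudo-expectations, and Appendix C states the external results we use.

## 2. From the Perspective Relaxation to Stronger Certificates

### 2.1. The Matrix Perspective Relaxation

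The relaxation is

$$\mathrm{PER}(b)=\min\ |\mathcal AX-b|^2+\lambda\operatorname{tr}\Theta\quad\text{s.t.}\quad\begin{pmatrix}Y&X\\X^\top&\Theta\end{pmatrix}\succeq0,\quad Y\preceq I,\quad\operatorname{tr}Y\le k.\tag{2}$$

Let $\Omega(X)$ be the least feasible $\operatorname{tr}\Theta$ for a given $X$. Then $\mathrm{PER}$ is the minimum of the convex function $F(X)=|\mathcal AX-b|^2+\lambda\Omega(X)$. We use the known formula for the $k$-support norm in the following form.

**Lemma 1.** We have $\Omega(X)=\min\{|\sigma(X)+t|^2:t\in\mathbb R_+^k,\ \mathbf e^\top t=\operatorname{tail}(X)\}$. In particular, $\|X\|_*^2\le k\Omega(X)$ and $\Omega(X)\ge\|X\|_F^2+\sigma_k(X)\operatorname{tail}(X)$, and $\Omega(X)=\|X\|_F^2$ when $\operatorname{rank}X\le k$.

*Proof.* Taking $2\times2$ minors in the singular bases of $X$ gives $\Omega(X)\ge\min\{\sum_i\sigma_i^2/y_i:0\le y_i\le1,\ \sum_iy_i\le k\}$. Diagonal choices of $Y,\Theta$ give equality. The case of zero tail is immediate. Otherwise, choose $\ell$ with $\sum_{a\le k}(\ell-\sigma_a)_+=\operatorname{tail}(X)$. Then $y_i=\min(1,\sigma_i/\ell)$ and $t_a=(\ell-\sigma_a)_+$ satisfy the optimality conditions of the two minimizations. Both values equal $\sum_{a\le k}\max(\sigma_a,\ell)^2$. The inequalities follow from Cauchy–Schwarz and from expanding the square. ∎

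### 2.2. The Sum-of-Squares Hierarchy

**Definition 1.** A *pseudo-expectation of degree $2D$ on a set $\mathcal S$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ when $\deg p\le D$, and $\tilde{\mathbb E}p=0$ when $p$ vanishes on $\mathcal S$.

Let $\mathrm{SOS}_D(b)$ be the infimum of $\tilde{\mathbb E}[|\mathcal AX-b|^2+\lambda\|X\|_F^2]$ over pseudo-expectations of degree $2D$ on $\mathcal Z$ that satisfy $\tilde{\mathbb E}[(|b|^2-\lambda\|X\|_F^2)p^2]\ge0$ for $\deg p<D$. This is the hierarchy of Lasserre (2001), with all valid polynomial equations and a ball constraint included. For fixed $n$, it converges to $\mathrm{OPT}$.

The triple $(\tilde{\mathbb E}X,\tilde{\mathbb E}Y,\tilde{\mathbb E}X^\top X)$ is feasible in (2), because the block matrix and $I-Y$ are Gram matrices of affine functions on $\mathcal Z$. Its objective value is no larger than that of $\tilde{\mathbb E}$. Hence

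$$\mathrm{PER}\le\mathrm{SOS}_1\le\mathrm{SOS}_2\le\dots\le\mathrm{OPT}\le|b|^2.$$

### 2.3. Cutting Planes and Branching

**Definition 2.** A *disjunctive certificate of the bound $v$* is a finite family of closed convex sets of triples $(X,Y,\Theta)$, called leaves, with two properties. The leaves cover $\{(X,Y,X^\top X):(X,Y)\in\mathcal Z,\ \lambda\|X\|_F^2\le|b|^2\}$, and (2) has value at least $v$ when restricted to any one leaf.

This includes branch-and-bound on (2) with arbitrary convex disjunctions. It also includes outer approximation, whose cuts are

$$\ell_\alpha(Y)=2\alpha^\top b-|\alpha|^2-\lambda^{-1}\langle Y,(\mathcal A^*\alpha)(\mathcal A^*\alpha)^\top\rangle.$$

Each cut underestimates the objective of (2) on its feasible set. If $J$ cuts raise the exactly solved master problem to $v$, the sets $\{\ell_\alpha\ge v\}$ form a certificate with $J$ leaves. By convex duality, one optimally chosen cut proves the bound $\mathrm{PER}$.

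## 3. The Limit of the Hierarchy

### 3.1. Statement of the Result

Define

$$\mathrm{LIM}(b)=\min_{\operatorname{rank}X\le k,\ t\in\mathbb R_+^k}\ \big(|\mathcal AX-b|-\rho\,\mathbf e^\top t\big)_+^2+\lambda|\sigma(X)+t|^2.\tag{3}$$

Setting $t=0$ recovers (1). The extra variables shorten the residual at rate $\rho$ in exchange for larger singular values. Our first theorem says that this exchange is the only error that large fixed levels of the hierarchy cannot exclude.

**Theorem 1.** Suppose that Assumption 1 holds, and fix $R,\varepsilon>0$. There are $D_0$ and $c>0$ such that, for every fixed $D$, w.h.p. the following hold simultaneously for all $|b|\le R$:

(a) $\mathrm{SOS}_D(b)\le\mathrm{LIM}(b)+\varepsilon$.

(b) $\mathrm{SOS}_{D_0}(b)\ge\mathrm{LIM}(b)-\varepsilon$.

(c) Every disjunctive certificate of the bound $\mathrm{LIM}(b)+\varepsilon$ has at least $e^{cn}$ leaves.

### 3.2. What Cannot Be Certified

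We realize the exchange in (3) as follows (proof deferred to Appendix A.1).

**Proposition 1.** Fix $R,\varepsilon,D$. There is $c>0$ such that w.h.p. the following holds for all $X_0$ of rank at most $k$, all $t\in\mathbb R_+^k$ with $|\sigma(X_0)+t|\le R$, and all unit vectors $r\in\mathbb R^m$. Put

$$g(X)=\mathcal A(X-X_0)-\rho(\mathbf e^\top t)r.$$

The set $\{(X,Y)\in\mathcal Z:\sigma(X)=\sigma(X_0)+t\}$ carries

(i) a pseudo-expectation of degree $2D$ with $\tilde{\mathbb E}|g|^2\le\varepsilon$, and

(ii) a probability measure with $|\mathbb E[g\mid E]|^2\le\varepsilon$ for every event $E$ of probability at least $e^{-cn}$.

*Proof of Theorem 1(a) and (c).* Let $(X_0,t)$ solve (3). Then $\lambda|\sigma(X_0)+t|^2\le|b|^2$. Also $\rho\mathbf e^\top t\le|\mathcal AX_0-b|$, since otherwise $t$ could be decreased. Let $r$ be the direction of $b-\mathcal AX_0$, chosen arbitrarily if this vector is zero. Then

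$$\mathcal AX-b=g(X)-\big(|\mathcal AX_0-b|-\rho\mathbf e^\top t\big)r.$$

Apply Proposition 1 with radius $R/\sqrt\lambda$ and a sufficiently small tolerance. The pseudo-expectation in (i) satisfies the ball constraint, because $\|X\|_F$ is constant on its set. The triangle inequality for $(\tilde{\mathbb E}|\cdot|^2)^{1/2}$ gives (a).

If a certificate has fewer than $e^{cn}$ leaves, one leaf has probability at least $e^{-cn}$ under the measure in (ii). The conditional mean of $(X,Y,X^\top X)$ lies in that leaf, is feasible in (2), and has value below $\mathrm{LIM}(b)+\varepsilon$. This gives (c). ∎

To prove Proposition 1, we tilt the singular vectors of $X_0$ towards singular vectors of $\mathcal A^*r$ at the spectral edge $\rho$. This moves $\mathcal AX$ correctly along $r$, but creates errors in the other $m-1$ coordinates. The next result lets a pseudo-expectation cancel all of these errors, although they may greatly outnumber the available variables (proof deferred to Appendix B). For a tensor $T$, write $T(w,w')_i=\sum_{j,l}T_{ijl}w_jw_l'$.

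**Proposition 2.** Fix integers $S\ge1$, $D\ge2$ and reals $C_0,\varepsilon>0$. Let $T^1,\dots,T^S\in\mathbb R^{N\times N\times N}$ have independent centered Gaussian entries of variance $N^{-2}$. For large $N$, the following holds with probability at least $1-e^{-cN^2}$. For every $\chi\in[-C_0,C_0]^S$, there is a pseudo-expectation of degree $2D$ on the sphere $\{(w_0,w)\in\mathbb R\times\mathbb R^N:w_0^2+|w|^2=1\}$ with

$$\tilde{\mathbb E}w_0^2+\sum_{s=1}^S\tilde{\mathbb E}\big|\sqrt N\,T^s(w,w)-\chi_sw\big|^2\le\varepsilon.$$

### 3.3. What Can Be Certified

We first show that a relaxed solution with only $k$ large singular values cannot improve on $\mathrm{LIM}$.

**Lemma 2.** For each fixed $j$, w.h.p. $|\mathcal AZ|\le(2+\rho\sqrt j)\|Z\|_F$ for all $Z$ of rank at most $j$. Moreover, for all $R,\varepsilon>0$ there is $\varepsilon'>0$ such that w.h.p.

$$\mathrm{LIM}(b)\le F(X)+\varepsilon\quad\text{whenever }|b|\le R\text{ and }\sigma_{k+1}(X)\le\varepsilon'.$$

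*Proof.* The unit Frobenius norm matrices of rank at most $j$ have Gaussian width at most $2\sqrt{jn}$. The first claim follows from the Gordon–Chevet inequality and Gaussian concentration. Splitting an arbitrary $Z$ into consecutive blocks of $j$ singular values then gives

$$|\mathcal AZ|\le(\rho+2/\sqrt j)\,(\|Z\|_*+j\|Z\|).$$

We may assume $F(X)\le R^2$, so $\|X\|_*$ is bounded. Apply the last inequality to $Z=X-[X]_k$, and use $[X]_k$ with the vector $t$ of Lemma 1 in (3). Taking $j$ large and then $\varepsilon'$ small proves the second claim. ∎

*Proof of Theorem 1(b).* Fix a small $\eta>0$. Let $\tilde{\mathbb E}$ be a pseudo-expectation on $\mathcal Z$ of sufficiently high degree, and put $\bar Y=\tilde{\mathbb E}Y$. Suppose $\sigma_{k+1}(\bar Y)>\eta$. For the top $k+1$ orthonormal eigenvectors $u_i$ of $\bar Y$, put $y_{ij}=u_i^\top Yu_j$. On $\mathcal Z$,

$$1\pm y_{ij}=\tfrac12|u_i\pm Yu_j|^2+\tfrac12|(I-Y)u_j|^2,\qquad\det(y_{ij})=0.$$

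The first identity implies that squared monomials in the $y_{ij}$ have pseudo-expectation at most one. Since $\det(\tilde{\mathbb E}y_{ij})>\eta^{k+1}$, telescoping the determinant and applying Cauchy–Schwarz shows that some $y=y_{ij}$ has pseudo-variance at least $c_1=c_1(k,\eta)>0$.

The functional $\tilde{\mathbb E}$ is a mixture of

$$\tilde{\mathbb E}_\pm p=\tilde{\mathbb E}[(1\pm y)p]\big/\tilde{\mathbb E}[1\pm y],$$

with positive weights $\tilde{\mathbb E}[1\pm y]/2$. Both are pseudo-expectations on $\mathcal Z$ of degree two less, and each changes the mean of $y$ by at least $c_1/2$. Choosing one at random increases $\|\bar Y\|_F^2\le k$ by at least $c_1^2/4$ in expectation.

Repeat this step until $\sigma_{k+1}(\bar Y)\le\eta$. By Markov's inequality, the process stops within $\lceil4k/(c_1^2\eta)\rceil$ steps with probability at least $1-\eta$. Choose $D_0$ to allow this many steps. The objective is a nonnegative martingale, so some stopped functional has objective at most $(1-\eta)^{-1}$ times the original. Its moments are feasible in (2), which gives $\bar X\bar X^\top\preceq(\operatorname{tr}\bar\Theta)\bar Y$. Starting from a near-optimal functional, we obtain $\sigma_{k+1}(\bar X)^2\le C\eta$. Lemma 2 completes the proof for small $\eta$. ∎

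## 4. Regularization and a Sharp Threshold

### 4.1. The Threshold

**Assumption 2.** We have $b=\mathcal AM+\xi$. The matrix $M$ is deterministic of rank $k$, with fixed singular values $\theta_1\ge\dots\ge\theta_k>0$. The noise $\xi\sim N(0,\nu^2I/m)$ is independent of $\mathcal A$, and $\nu\ge0$ is fixed.

Let $y_a(s)=\theta_a+s^2/\theta_a$ for $s\le\theta_a$, and $y_a(s)=2s$ otherwise. The limiting value is $v^\star=\min_{s\ge0}\sup_{\mu\ge0}\Phi(\mu,s)$, where

$$\Phi(\mu,s)=\mu(1-\mu)\delta s^2+\mu(\nu^2+|\theta|^2)+\sum_{a=1}^k\min_{x,t\ge0}\Big\{\mu\big(x^2-2xy_a(s)-4st\big)+\lambda(x+t)^2\Big\}.\tag{4}$$

To describe the threshold, define for $0<s<\theta_k$

$$H(\kappa,s)=\frac{\nu^2}{s^2}+\sum_{a=1}^k\left[\frac{(1-\kappa)^2\theta_a^2}{s^2}+2\kappa^2+\frac{\kappa(2+\kappa)s^2}{\theta_a^2}\right],$$

$$\Lambda(\kappa,s)=\frac{1-\kappa}{\kappa}\left[1-\frac{2\kappa}{\delta}\sum_{a=1}^k\Big(1+\frac{s^2}{\theta_a^2}\Big)\right],\qquad\bar\kappa(s)=\frac{(\theta_k-s)^2}{\theta_k^2+s^2}.$$

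Lemma A.1 shows that $h(s)=H(\bar\kappa(s),s)$ decreases strictly from $\delta_1$ to $\delta_0$, where

$$\delta_0=\frac{\nu^2+|\theta|^2}{\theta_k^2},\qquad\delta_1=\begin{cases}2k+4|\theta|^2/\theta_k^2,&\nu=0,\\\infty,&\nu>0.\end{cases}$$

For $\delta_0<\delta<\delta_1$, let $s_c$ solve $h(s_c)=\delta$ and set

$$\lambda_c=\Lambda(\bar\kappa(s_c),s_c)\in(0,\infty).$$

Set $\lambda_c=\infty$ for $\delta\le\delta_0$, and $\lambda_c=0$ for $\delta\ge\delta_1$. We have the following result (proof deferred to Appendix A.2).

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

(a) For every fixed $D$, the values $\mathrm{PER}$, $\mathrm{SOS}_D$ and $\mathrm{LIM}$ all converge in probability to $v^\star$.

(b) If $\lambda>\lambda_c$, then w.h.p. every optimal $X$ in (2) has rank at most $k$. Thus $\mathrm{PER}=\mathrm{OPT}$, and one cut certifies optimality.

(c) If $\lambda<\lambda_c$, there is $c>0$ such that, for every fixed $D$, w.h.p. $\mathrm{SOS}_D\le\mathrm{OPT}-c$. Moreover, w.h.p. every disjunctive certificate of the bound $\mathrm{OPT}-c$ has at least $e^{cn}$ leaves.

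**Remark 1.** For $k=1$, $\theta_1=1$ and $\delta_0<\delta<\delta_1$, the formulas reduce to

$$\delta=6-8s_c+3s_c^2+\frac{\nu^2}{s_c^2},\qquad\lambda_c=\frac{2s_c}{(1-s_c)^2}-\frac{4s_c}{\delta}.$$

For any $k$ and $\nu>0$, the threshold is positive at every sampling ratio, and $\lambda_c\sim2\nu/(\theta_k\sqrt\delta)$ as $\delta\to\infty$.

### 4.2. Exactness and Statistical Recovery

The next result establishes, for Gaussian measurements, the link between exactness and recovery that Bertsimas et al. (2022, Section 5.4) observed in matrix completion (proof deferred to Appendix A.3).

**Corollary 1.** Suppose that Assumptions 1 and 2 hold with $\nu=0$. Let $\bar X$ be a solution of (2), or the mean $\tilde{\mathbb E}X$ of an $o(1)$-optimal pseudo-expectation at any fixed level.

(a) If $\delta\ge2k+4|\theta|^2/\theta_k^2$, the relaxation is exact w.h.p. for each $\lambda>0$. The error $\|\bar X-M\|_F$ converges in probability to a limit that tends to zero as $\lambda\to0$.

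(b) Otherwise, the relaxation has a constant gap for each sufficiently small $\lambda$. There is also $c>0$, independent of $\lambda$ and of the level, such that $\|\bar X-M\|_F\ge c$ w.h.p.

For equal singular values, the transition occurs at $m\approx6kn$, as it does for the nuclear norm. No fixed level moves it towards the roughly $2kn$ degrees of freedom of $M$.

### 4.3. Finding Versus Certifying

The obstruction in Theorem 2(c) occurs even on instances that are easy to solve. The iteration below is a regularized form of the method of Jain et al. (2010) (proof deferred to Appendix A.4).

**Proposition 3.** Suppose that Assumptions 1 and 2 hold, $\lambda\le1$, and $\delta$ exceeds a constant depending only on $k,\theta,\nu$. Then w.h.p. the iteration

$$X\leftarrow(1+\lambda)^{-1}\big[X+\mathcal A^*(b-\mathcal AX)\big]_k,$$

started at zero, converges linearly to the unique optimal $X$ of (1).

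**Table 1.** The two regimes.

| Method | $\lambda>\lambda_c$ | $\lambda<\lambda_c$ |
|---|---|---|
| Perspective relaxation | exact | constant gap |
| Any fixed sum-of-squares level | exact | the same gap, up to $o_P(1)$ |
| Cuts or leaves needed | one | $e^{\Omega(n)}$ |
| Projected gradient descent ($\delta$ large, $\lambda\le1$) | finds the optimum | finds the optimum |

## 5. Conclusion

For Gaussian measurements of a rank-$k$ matrix, the matrix perspective relaxation is asymptotically as strong as every fixed sum-of-squares level and every subexponential disjunctive certificate. With noise, these methods can prove optimality only when the regularization weight reaches an explicit positive threshold.

Our lower bounds concern these proof systems, and do not rule out all polynomial-time certification algorithms. We have not treated growing rank, quantitative growth of the degree, the critical case $\lambda=\lambda_c$, or entrywise sampling.

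## Appendix A. Omitted Proofs

### A.1. Proof of Proposition 1

Fix a small $\eta>0$. In this proof, $C$ depends only on $k,\delta,R$, while lowercase constants may also depend on $\eta$ and $D$. Let $\mathcal E$ be the event that $|\mathcal AZ|\le C\|Z\|_F$ for all $Z$ of rank at most $2k$. It holds w.h.p. by Lemma 2.

Write $X_0=\sum_{a\le k}\sigma_au_av_a^\top$, with orthonormal frames $U=(u_a)$ and $V=(v_a)$. The triples $(U,V,r)$ have an $\eta$-net of size $e^{O(n)}$. On $\mathcal E$, moving to a net point changes $g$ by at most $C\eta$. It therefore suffices to treat a fixed triple, simultaneously for all $\sigma,t$, with failure probability at most $e^{-cn^2}$ on $\mathcal E$.

**Step 1: Choosing subspaces.** Let $\mathcal H=\{Z:U^\top Z=0,\ ZV=0\}$. Condition on $\mathcal A^*r$ and on the restriction of $\mathcal A$ to $\mathcal H^\perp$. The Gaussian map $\mathcal A^\circ=(I-rr^\top)\mathcal A|_{\mathcal H}$ is independent of these data.

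The compression of $\mathcal A^*r$ to $\mathcal H$ is a square Gaussian matrix whose singular values follow the quarter-circle law on $[0,\rho]$. For a fixed Lipschitz bump function $\varphi$, the sum $\sum_i\varphi(\sigma_i)$ is an $O(1)$-Lipschitz function of the standardized entries. Hence, except with probability $e^{-cn^2}$, at least $c_1n$ singular values lie within $\eta$ of $\rho$.

Divide their singular pairs into $k$ groups of equal size, discarding any remainder. This gives isometries $E_a,E_a'$ such that the ranges of the $E_a$ are orthogonal to each other and to $U$, and likewise for $E_a'$ and $V$. Moreover,

$$r^\top\mathcal A\big(E_a\bar w(E_a'\bar w)^\top\big)=\bar w^\top Q_a\bar w,\qquad\|Q_a-\rho I\|\le\eta.$$

The map $L_a\bar w=\mathcal A(u_a(E_a'\bar w)^\top+E_a\bar wv_a^\top)$ is determined by the conditioned data. We may assume $\|L_a\|\le C$, since otherwise $\mathcal E$ fails. Restrict its domain to the kernel of $r^\top L_a$, and group its singular values into intervals of length $\eta$. By the pigeonhole principle, we can restrict further to a subspace of dimension $N+1<m$, with $N=\lfloor c_2n\rfloor$, on which

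$$\|L_a-\ell_aJ_a\|\le\eta.$$

Here $0\le\ell_a\le C$, and $J_a$ is an isometry into $r^\perp$. From now on, all maps are restricted to this subspace, with coordinates $\bar w=(w_0,w)\in\mathbb R\times\mathbb R^N$.

**Step 2: Tilting the singular vectors.** For unit vectors $\bar w_1,\dots,\bar w_k$, set

$$\tilde u_a=\frac{\sqrt{\sigma_a}\,u_a+\sqrt{t_a}\,E_a\bar w_a}{\sqrt{\sigma_a+t_a}},\qquad\tilde v_a=\frac{\sqrt{\sigma_a}\,v_a+\sqrt{t_a}\,E_a'\bar w_a}{\sqrt{\sigma_a+t_a}}$$

if $t_a\ge\eta$, and $\tilde u_a=u_a$, $\tilde v_a=v_a$ otherwise. Both families are orthonormal. Thus $X=\sum_a(\sigma_a+t_a)\tilde u_a\tilde v_a^\top$ and $Y=\sum_a\tilde u_a\tilde u_a^\top$ lie in the required set. An index with $t_a<\eta$ contributes a vector of norm at most $C\eta$ to $g$. Every other index contributes

$$g_a=\sqrt{\sigma_at_a}\,L_a\bar w_a+t_a\mathcal A^\circ\big(E_a\bar w_a(E_a'\bar w_a)^\top\big)+t_a\big(\bar w_a^\top(Q_a-\rho I)\bar w_a\big)r.\tag{5}$$

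**Step 3: The pseudo-expectation.** For each $a$, choose an orthonormal basis of $r^\perp$ that begins with the images under $J_a$ of the $N$ coordinate vectors of $w$. In this basis, the bilinear map $\mathcal A^\circ(E_a(0,w)(E_a'(0,w'))^\top)$ has independent Gaussian coefficients of variance $1/m$. Append independent output coordinates until there are $SN$ of them, with $S$ a constant. The map becomes $(N/\sqrt m)(T^s(w,w'))_{s\le S}$, with tensors as in Proposition 2.

Take $\chi_1=-\ell_a\sqrt{\sigma_am/(t_aN)}$ and $\chi_s=0$ for $s>1$. These are bounded because $t_a\ge\eta$. Then $g_a$ consists of the first $m-1$ coordinates of

$$t_a\sqrt{N/m}\,\big(\sqrt N\,T^s(w,w)-\chi_sw\big)_{s\le S},$$

plus three errors:

- the last term of (5);
- a linear map of norm at most $C\eta$;
- $w_0$ times an affine map whose linear and constant parts have norm at most $C$ on $\mathcal E$.

Nonnegative quadratics and their products are sums of squares. Each error therefore has squared norm at most $C(\eta^2+\tilde{\mathbb E}w_0^2)$ in pseudo-expectation. Proposition 2, with degree $4D$ and tolerance $\eta^2$, gives $\tilde{\mathbb E}|g_a|^2\le C\eta^2$, simultaneously for all $\sigma,t$.

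Take the product of these functionals over $a$. Its moment matrix is a principal submatrix of a Kronecker product, so it is positive semidefinite. Applying the factors one at a time shows that it annihilates polynomials vanishing on the product of spheres. Its image under the quadratic map to $(X,Y)$ proves (i), for small $\eta$.

**Step 4: The probability measure.** Draw the $\bar w_a$ independently and uniformly. The first term of (5) has mean zero, and the last has norm at most $C\eta$. The middle term has mean $t_a\mathcal A^\circ(E_aE_a'^\top)/(N+1)$. Apart from the factor $t_a$, this vector has independent Gaussian coordinates of variance $1/(m(N+1))$. Its norm is thus at most $\eta$, except with probability $e^{-cn^2}$. Hence $|\mathbb Eg|\le C\eta$.

On $\mathcal E$, the map $g$ is $C$-Lipschitz in $(\bar w_a)_a$. Every unit linear functional of $g$ is therefore sub-Gaussian with variance proxy $C/N$. By Jensen's inequality, conditioning on an event of probability $p$ changes its mean by at most $\sqrt{C\log(1/p)/N}$. This is at most $\eta$ when $p\ge e^{-cn}$ and $c$ is small, which proves (ii). ∎

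### A.2. Proof of Theorem 2

Call $(\kappa,s)$ *admissible* if $0<s<\theta_k$, $0<\kappa\le\bar\kappa(s)$, $H(\kappa,s)=\delta$ and $\Lambda(\kappa,s)=\lambda$.

**Lemma A.1.** The function $h$ decreases strictly from $\delta_1$ to $\delta_0$, and $\lambda_c>0$ when $\delta<\delta_1$. If an admissible pair exists, then $\lambda\ge\lambda_c$. If $\lambda>\lambda_c$, one exists with $\kappa<\bar\kappa(s)$. When $\delta\ge\delta_1$, it can be chosen with $s\to0$ as $\lambda\to0$.

*Proof.* Rescale so that $\theta_k=1$. The $a$th summand of $h(s)$ equals

$$(\theta_a^2-\theta_a^{-2})\frac4{(1+s^2)^2}+2(1-\theta_a^{-2})\bar\kappa(s)^2+\theta_a^{-2}(6-8s+3s^2).$$

It decreases strictly from $4\theta_a^2+2$ to $\theta_a^2$. Since $\theta_a^2-\theta_a^{-2}\ge2(1-\theta_a^{-2})$ and $6-8s+3s^2>2(1-s)^2$, it exceeds $2(1-s)^2\ge2\bar\kappa(s)(1+s^2/\theta_a^2)$. So the bracket in $\Lambda$ is positive at $(\bar\kappa(s_c),s_c)$.

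The $a$th summand of $H(\cdot,s)$ is a quadratic minimized at $(\theta_a^2-s^2)/(\theta_a^2+s^2)>\bar\kappa(s)$. Hence $H(\cdot,s)$ decreases strictly on $[0,\bar\kappa(s)]$. An admissible pair thus has $\delta\ge h(s)>\delta_0$, and $s\ge s_c$ if $\delta<\delta_1$. Both $\bar\kappa(s)$ and

$$\bar\kappa(s)(1+s^2/\theta_a^2)=(1-\theta_a^{-2})\bar\kappa(s)+\theta_a^{-2}(1-s)^2$$

decrease in $s$. Each factor of $\Lambda(\kappa,s)$ is therefore at least its value at $(\bar\kappa(s_c),s_c)$, so $\lambda\ge\lambda_c$.

Conversely, suppose $\lambda>\lambda_c$, so that $\delta>\delta_0$. Put $s_\infty=\sqrt{\delta_0/\delta}<1$, and put $s_c=0$ if $\delta\ge\delta_1$. Since $h(s_\infty)<H(0,s_\infty)=\delta$, we have $s_c<s_\infty$. Between these points, $h(s)<\delta<H(0,s)$. So $H(\kappa,s)=\delta$ has a unique solution $\kappa(s)\in(0,\bar\kappa(s))$, continuous in $s$.

Along this curve, $\Lambda\to\infty$ as $s\uparrow s_\infty$, and $\Lambda\to\lambda_c$ as $s\downarrow s_c$. When $s_c=0$, the second limit follows from $(1-\kappa)^2\le\delta s^2$, and $\Lambda$ is positive near zero because $\delta>2k$. The intermediate value theorem gives the remaining claims. ∎

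**Step 1: Gaussian comparison.** Let $G$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Define

$$s(X)=\sqrt{\frac{\nu^2+\|X-M\|_F^2}{\delta}},\qquad\widetilde F(X)=\frac1\delta\big(\delta s(X)-\langle G,X\rangle\big)_+^2+\lambda\Omega(X).$$

The set $\mathcal B=\{X:\lambda\Omega(X)\le\nu^2+|\theta|^2+1\}$ is bounded in nuclear norm. By comparison with $X=0$, it contains the near-minimizers of $F$ and $\widetilde F$ w.h.p.

The residual $\mathcal AX-b$ is a Gaussian matrix applied to $(X-M,-\nu)$. Write its squared norm as $\max_u\{2u^\top(\mathcal AX-b)-|u|^2\}$, and apply Lemma C.1 with $u$ in balls of increasing radius. The auxiliary objective is $\widetilde F+o_P(1)$, uniformly on $\mathcal B$. This has two consequences:

- An asymptotic lower bound on $\widetilde F+\varphi$ over a deterministic compact subset of $\mathcal B$, with $\varphi$ deterministic and continuous, transfers to $F+\varphi$.
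- An asymptotic upper bound on $\min\widetilde F$ transfers to $\min F$.

**Step 2: The limiting value.** Put

$$L(X,\mu,s)=\mu(1-\mu)\delta s^2+\mu\big(\nu^2+|\theta|^2+\|X\|_F^2-2\langle M+sG,X\rangle\big)+\lambda\Omega(X).$$

Maximizing this quadratic in $\mu$ shows that $\widetilde F(X)\ge L(X,\mu,s(X))$ for all $\mu\ge0$, and that $\widetilde F(X)\le\max_{\mu\ge0}L(X,\mu,s)$ for all $s>0$. By von Neumann's trace inequality and Lemmas 1 and C.2,

$$\widetilde F(X)\ge\Phi(\mu,s(X))+\mu\sigma_{k+1}(X)^2-o_P(1),\tag{6}$$

uniformly over $X\in\mathcal B$ and bounded $\mu$. For $\operatorname{rank}X\le k$, we may replace $\Phi$ by $\Phi_0$, defined as in (4) with $t=0$.

We will repeatedly use compactness in the following form. If each $s$ in a compact interval has a $\mu$ that makes a continuous function of $(\mu,s)$ exceed a constant, then finitely many values of $\mu$ do so with a uniform margin. In particular, (6) gives $\min\widetilde F\ge v^\star-o_P(1)$.

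The function $p(s)=\sup_\mu\Phi(\mu,s)$ is lower semicontinuous. It tends to infinity, because $\Phi\ge\mu s^2((1-\mu)\delta-4k\mu/\lambda)$ for $s>\theta_1$. If $\nu>0$, then $p(0)=\infty$. If $\nu=0$, then $p(0)=\lambda|\theta|^2$, whereas evaluating $\widetilde F$ at $M/(1+\lambda)$ gives $v^\star\le\lambda|\theta|^2/(1+\lambda)$. So $p$ attains its minimum, and only at positive $s$. For $s>0$, the function $\Phi(\cdot,s)$ is strongly concave with positive slope at zero. Its maximizer is unique and positive.

Fix a minimizer $s$. For bounded $\mu$, let $(x_a,t_a)$ solve the inner problems in (4), and put $z=\mathbf e^\top t/J$ for a large integer $J$. Choose $X$ with the singular vectors of $M+sG$ and singular values $x_1+z,\dots,x_k+z$, followed by $J$ copies of $z$. Then

$$L(X,\mu,s)\le\Phi(\mu,s)+O(1/J)+o_P(1).$$

For large $\mu$, we have $L(0,\mu,s)<0$. Since $L$ is convex in $X$ and concave in $\mu$, the minimax theorem on a large sublevel set of $\Omega$ gives $\min\widetilde F\le v^\star+o_P(1)$. Thus $\mathrm{PER}\to v^\star$.

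For every $\varepsilon>0$ and every $s$, some $\mu$ satisfies $\Phi(\mu,s)+\mu\varepsilon^2>v^\star$. By (6) and Step 1, minimizers of $F$ have $\sigma_{k+1}(X)=o_P(1)$. Lemma 2 and Theorem 1(a) now give

$$\mathrm{PER}\le\mathrm{SOS}_D\le\mathrm{LIM}+o_P(1)\le\mathrm{PER}+o_P(1).$$

This proves (a).

**Step 3: Below the threshold.** Let $s$ minimize $p$, and let $\mu$ maximize $\Phi(\cdot,s)$. The inner minimizers $(x_a,t_a)$ are unique, and each $y_a$ is continuously differentiable. Danskin's theorem gives $\partial_\mu\Phi=\partial_s\Phi=0$. When $s<\theta_k$, these equations rearrange to

$$(1-\mu)\delta=2\sum_a\Big(\frac{x_a}{\theta_a}+\frac{t_a}s\Big),\qquad\delta s^2=\nu^2+\sum_a\Big[(\theta_a-x_a)^2+\frac{2s^2x_a}{\theta_a}\Big].\tag{7}$$

Suppose that $\sup_\mu\Phi_0(\mu,s)\le v^\star$ for some $s$. As $\Phi_0\ge\Phi$, this $s$ minimizes $p$, and all $t_a$ vanish at the corresponding $\mu$. Then $x_a=\kappa y_a(s)$ with $\kappa=\mu/(\mu+\lambda)>0$. Optimality of $t_k=0$ requires $(1-\kappa)y_k(s)\ge2s$. This forces $s<\theta_k$ and $\kappa\le\bar\kappa(s)$. By (7), the pair $(\kappa,s)$ is admissible, so $\lambda\ge\lambda_c$.

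Consequently, if $\lambda<\lambda_c$, every $s$ has a $\mu$ with $\Phi_0(\mu,s)>v^\star$. By the rank-$k$ version of (6) and Step 1, $\mathrm{OPT}\ge v^\star+c$ w.h.p. Part (a) and Theorem 1(c) give (c), after decreasing $c$.

**Step 4: Above the threshold.** Choose an admissible pair with $\kappa<\bar\kappa(s)$. Put $\mu=\lambda\kappa/(1-\kappa)$, $B=M+sG$ and $X^\circ=\kappa[B]_k$.

The convex functions $s\mapsto|\sigma(M+sG)|^2$ converge to $\sum_ay_a(s)^2$, so their derivatives converge too. This gives $\langle G,[B]_k\rangle\to2s\sum_ay_a/\theta_a$, and hence $\langle M,[B]_k\rangle\to\sum_ay_a(\theta_a-s^2/\theta_a)$. By admissibility,

$$s(X^\circ)\to s,\qquad\delta s(X^\circ)-\langle G,X^\circ\rangle\to\delta\mu s.$$

The first term of $\widetilde F$ is convex. Its gradient at $X^\circ$ is $-2W+o_P(1)$ in spectral norm, where

$$W=\mu(B-X^\circ)=\lambda X^\circ+\mu(B-[B]_k).$$

Since $2\mu s<\lambda\kappa y_k$, there is $c\in(0,1)$ such that w.h.p. $W=c\lambda X^\circ+(1-c)W'$ with $[W']_k=\lambda X^\circ$. Lemma 1 and von Neumann's inequality give $\lambda\Omega(X)-2\langle W',X\rangle\ge-\lambda\|X^\circ\|_F^2$. The gradient inequality therefore yields, uniformly on $\mathcal B$,

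$$\widetilde F(X)\ge\widetilde F(X^\circ)+c\lambda\big(\Omega(X)-\|X\|_F^2+\|X-X^\circ\|_F^2\big)-o_P(1).$$

Both $s(\cdot)$ and $\sigma_k(\cdot)$ are Lipschitz. By Lemma 1 and Step 1,

$$F(X)\ge v^\star+c\Big(\sigma_k(X)\operatorname{tail}(X)+(s(X)-s)^2+(\sigma_k(X)-\kappa y_k)^2\Big)-o_P(1).\tag{8}$$

Every minimizer $X^\star$ of $F$ thus has $\sigma_k(X^\star)\to\kappa y_k>0$ and $\operatorname{tail}(X^\star)\to0$.

Suppose that its tail is nonzero, and let $Z$ be the outer product of its $(k+1)$st singular vectors. For $-\sigma_{k+1}<z<\sigma_k-\sigma_{k+1}$, adding $zZ$ changes only the tail. The derivative of $\Omega(X^\star+zZ)$ is twice the level $\ell$ in the proof of Lemma 1, and is therefore 2-Lipschitz. Stationarity at $z=0$ and Lemma 2 give

$$F(X^\star+zZ)\le v^\star+Cz^2+o_P(1).$$

For small fixed $z>0$, this matrix lies in $\mathcal B$, and (8) gives $F(X^\star+zZ)\ge v^\star+cz-o_P(1)$. The two bounds conflict when $z$ is small enough. So w.h.p. the tail is zero, which proves (b). ∎

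### A.3. Proof of Corollary 1

By Section 2.2 and Theorem 2(a), $F(\bar X)\le v^\star+o_P(1)$. The statements about exactness follow from Theorem 2. If $\delta\ge\delta_1$, then (8) gives $\|\bar X-M\|_F^2\to\delta s^2$, and Lemma A.1 proves (a).

Now let $\delta<\delta_1$, and suppose that $p$ has a small minimizer $s$. By (7), $|x_a-\theta_a|\le\sqrt\delta\,s$ and $t_a\le\delta s/2$. In particular, $x_a>0$. The optimality conditions in (4) give

$$\mu(y_a-x_a)=\lambda(x_a+t_a),\qquad\lambda(x_k+t_k)\ge2\mu s.$$

Hence $\theta_a-x_a\ge2s\theta_a/\theta_k-O(s^2)$. Substituting in (7) gives $\delta\ge\delta_1-O(s)$, with constants independent of $\lambda$. So there is $s_0>0$, independent of $\lambda$, such that $p>v^\star$ on $[0,s_0]$. By (6) and Step 1, $s(\bar X)>s_0$ w.h.p. ∎

### A.4. Proof of Proposition 3

Fix a small $\varepsilon>0$. For large $\delta$, restricted isometry (Lemma C.4) and polarization give, w.h.p.,

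$$|\langle Z',(I-\mathcal A^*\mathcal A)Z\rangle|\le\varepsilon\|Z\|_F\|Z'\|_F$$

for all $Z,Z'$ of rank at most $2k$. Also $\|\mathcal A^*\xi\|\to\rho\nu<\varepsilon$.

Put $B(X)=X+\mathcal A^*(b-\mathcal AX)=M+(I-\mathcal A^*\mathcal A)(X-M)+\mathcal A^*\xi$. On $\mathcal D=\{X:\operatorname{rank}X\le k,\ \|X\|_F\le2|\theta|\}$, we have

$$\|B(X)-M\|\le C\varepsilon,\qquad\|B(X)-B(X')\|\le\varepsilon\|X-X'\|_F.$$

By Wedin's perturbation theorem, $[\cdot]_k$ is $C$-Lipschitz from spectral to Frobenius norm on $\{B:\|B-M\|\le\theta_k/4\}$. The iteration is therefore a contraction of $\mathcal D$ into itself.

On matrices of rank at most $k$, the objective equals a constant plus $(1+\lambda)\|X-M/(1+\lambda)\|_F^2$, with error at most $C\varepsilon(1+\|X-M\|_F^2)$. Any global minimizer thus satisfies $\|(1+\lambda)\hat X-M\|_F\le C\sqrt\varepsilon$. It has rank $k$ and lies in $\mathcal D$. By stationarity, $B(\hat X)-(1+\lambda)\hat X$ is orthogonal to the row and column spaces of $\hat X$. Its spectral norm is at most $C\sqrt\varepsilon$, so $[B(\hat X)]_k=(1+\lambda)\hat X$. Thus $\hat X$ is the fixed point. ∎

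## Appendix B. Construction of the Pseudo-Expectation

We prove Proposition 2 by prescribing cumulants indexed by trees. The cubic and quartic cumulants enforce the equations, and the higher ones restore positivity. Notation is local to this appendix, and $d=8D$.

### B.1. Norms of Tree Contractions

For $\omega=(s,j)\in[S]\times[3]$, let $B_\omega:\mathbb R^N\otimes\mathbb R^N\to\mathbb R^N$ be the flattening of $T^s$ with slot $j$ as output. We abbreviate $(s,1)$ to $s$. Let $\tilde B_\omega$ be $B_\omega$ composed with the orthogonal projection onto symmetric tensors.

For the family $T=(T^s)$, put $\|T\|_\flat=\max_\omega\|B_\omega\|\le\|T\|_F$. Each $B_\omega$ is an $N\times N^2$ Gaussian matrix. Hence $\|T\|_\flat\to1$ in probability, its moments are bounded, and

$$\mathbb EB_\omega B_\omega^\top=I,\qquad\mathbb EB_\omega^\top B_\omega=I/N.\tag{9}$$

In a *tree*, every internal vertex has degree three, a label $s$, and an assignment of its edges to the three slots of $T^s$. Contracting the internal edges gives a tensor with one index per leaf. A *split* divides the leaves into nonempty left and right sets, and turns this tensor into a matrix $\mathsf M(T)$. The split is *simple* if a single edge separates the two sides.

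We write $\mathsf M(T_1,\dots,T_h)$ when different families are used at the $h$ internal vertices. The Wick-ordered version is $\mathsf M^\sharp(T)=\mathbb E_{T'}\mathsf M(T+\mathrm iT')$, where $T'$ is an independent copy of $T$.

**Lemma B.1.** For a fixed tree and split:

(a) $\|\mathsf M(T_1,\dots,T_h)\|\le\prod_v\|T_v\|_\flat$ for arbitrary tensors.

(b) If the split is simple, $\mathbb E\|\mathsf M^\sharp(T)-\mathsf M(T)\|\le CN^{-1/2}$.

(c) Otherwise, $\mathbb E\|\mathsf M^\sharp(T)\|\le C\sqrt{\log N/N}$.

*Proof.* We suppress permutations of tensor factors.

(a) The case $h=1$ is immediate. Otherwise, choose a *cherry*, meaning an internal vertex adjacent to two leaves, and replace it by a single leaf. If its leaves were on the same side, put the new leaf on that side. If they were on opposite sides, put it on a side that leaves both sides nonempty. In either case, $\mathsf M$ is the product of the smaller tree's matrix and one flattening, each tensored with an identity. Induction gives the bound.

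(b) By Wick's formula, $\mathsf M^\sharp-\mathsf M$ is a signed sum over nonempty sets of disjoint pairs of vertices. In each term, every pair receives its own independent copy of $T$, and these copies are averaged out. Fix one pair and condition on everything else.

For a simple split, the matrix first applies factors $B\otimes I$ and then factors $B^\top\otimes I$. Let $Z_1$ be the earlier factor of our pair, $Z_2$ the later one, and $A$ the product between them. By Cauchy–Schwarz,

$$\|\mathbb EZ_2AZ_1\|\le\|A\|\,\|\mathbb EZ_2Z_2^\top\|^{1/2}\,\|\mathbb EZ_1^\top Z_1\|^{1/2}.$$

Either $Z_1$ has the form $B\otimes I$ or $Z_2$ has the form $B^\top\otimes I$. By (9), the right side is at most $N^{-1/2}\|A\|$. All other factors have norms with bounded moments.

(c) We use Gaussian decoupling (cf. Kwapień 1987). Take independent copies $T_1,\dots,T_h$ and set $T=h^{-1/2}\sum_vT_v$. The variables $\sqrt h\,T_v-T$ are independent of $T$, and their cross-covariances are minus the covariance of $T$. Multilinearity and Wick's formula give

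$$\mathsf M^\sharp(T)=h^{h/2}\,\mathbb E[\mathsf M(T_1,\dots,T_h)\mid T].\tag{10}$$

By Jensen's inequality, we may assume that the vertices carry independent tensors.

Repeatedly remove cherries whose leaves are on the same side, at the cost of bounded factors. The split remains non-simple. The remaining tree therefore has at least two internal vertices, and so at least two cherries. Each has one leaf on each side.

Expanding at one cherry writes the matrix as $\sum_{i\le N}Z_i\otimes A_i$, where the $Z_i$ are independent Gaussian slices with $\mathbb EZ_iZ_i^\top=\mathbb EZ_i^\top Z_i=I/N$. The block row and block column formed from the $A_i$ correspond to replacing this cherry by a leaf on one side or the other. Both are splits, because of the second cherry, so (a) bounds their norms. Lemma C.3 gives (c). ∎

### B.2. A Good Event

For $0<\zeta<1$, call $T$ *$\zeta$-good* if $\|T\|_\flat\le1+\zeta$ and each of the following has norm at most $\zeta$:

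- $\mathsf M^\sharp-\mathsf M$ for simple splits, and $\mathsf M^\sharp$ for other splits, over all trees with at most $2d$ leaves;
- $2\tilde B_\omega\tilde B_{\omega'}^\top-\mathbf 1_{\omega=\omega'}I$;
- $(\tilde B_s\otimes I)(I\otimes\tilde B_{s'}^\top)$;
- $N^{-1/2}B_s\operatorname{vec}(I)$.

**Lemma B.2.** For fixed $\zeta$ and large $N$, the family $T$ is $\zeta$-good with probability at least $1-e^{-cN^2}$.

*Proof.* We first show that each listed norm tends to zero in probability. Lemma B.1 handles the first item.

The matrix $2\tilde B_\omega\tilde B_{\omega'}^\top$ is a sum of two contractions over two indices. Such a contraction has mean $I$ if both tensors have the same label and slot order. Otherwise, its mean is diagonal with entries at most $1/N$. By (10), which holds for any multilinear expression, its fluctuation is controlled by $BB'^\top$ for independent Gaussian flattenings. This has expected norm $O(N^{-1/2})$.

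The third item is an average of four non-simple two-vertex trees. Their entries are $\sum_jT^s_{bij}T^{s'}_{ajl}$, with row $(b,l)$ and column $(i,a)$, up to swapping the last two slots of either tensor. Each mean is $0$, $N^{-1}$ or $N^{-2}$ times a permutation matrix. Lemma B.1(c) bounds the fluctuations. The last item has expected squared norm $1/N$.

Thus $T$ is $\zeta/2$-good with probability at least $1/2$. By multilinearity and Lemma B.1(a), all listed quantities are $O(1)$-Lipschitz in Frobenius norm on $\{\|T\|_\flat\le2\}$. Every family within a small constant Frobenius distance of a $\zeta/2$-good family is therefore $\zeta$-good. The entries have standard deviation $1/N$, so Gaussian isoperimetry completes the proof. ∎

From now on, $T$ is fixed and $\zeta$-good. We choose $\zeta$ last, and no constant below depends on $\zeta$ or on $\chi\in[-C_0,C_0]^S$.

### B.3. The Cumulants

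A *rooted tree* is either a leaf $\bullet$ or a triple $(\omega,\alpha,\alpha')$ with $\alpha,\alpha'$ rooted trees. Define vector polynomials in $z\in\mathbb R^N$ by

$$P_\bullet(z)=z,\qquad P_{(\omega,\alpha,\alpha')}(z)=B_\omega\big(P_\alpha(z)\otimes P_{\alpha'}(z)\big).$$

The degree $|\alpha|$ is the number of leaves. Write $P_\omega=P_{(\omega,\bullet,\bullet)}$, so that $P_s(z)=T^s(z,z)$. Each inner product $P_\alpha\cdot P_{\alpha'}$ is the polynomial of a tree.

Fix a small $\eta>0$, and put $\vartheta=(1-\eta)^3$. Let $\Psi_3(z)=\sum_s\chi_s\,z\cdot P_s(z)$, whose gradient is $\sum_{s,j}\chi_sP_{(s,j)}$. For constants $K_3,\dots,K_d$ to be chosen, set

$$\Psi=\frac{|z|^2}2+\Psi_3+\frac12\Big[|\nabla\Psi_3|^2+\eta\sum_\omega|P_\omega|^2-\vartheta\sum_s|P_s|^2+\sum_{j=3}^dK_j\sum_{|\alpha|=j}|P_\alpha|^2\Big]^\sharp.$$

For polynomials $p(x)$ of degree at most $2d$ on $\mathbb R^N$, define

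$$\mathcal Lp=p(\partial_z)e^{\Psi(z)}\big|_{z=0}.$$

Then $\mathcal L1=1$, $\mathcal Lx=0$ and $\mathcal Lxx^\top=I$.

### B.4. Positivity

A *kernel* is an expression $K(z,z')=\sum_{a,b\le d}\langle z^{\otimes a},K_{ab}z'^{\otimes b}\rangle$, where the blocks act on symmetric tensors. Terms of higher degree in either argument are discarded. Norms and positive semidefiniteness refer to the block matrix $(K_{ab})$.

We have $\|KK'\|\le C\|K\|\|K'\|$. Also, $K\succeq0$ exactly when $K=\sum_jf_j(z)f_j(z')$, so products of positive semidefinite kernels are positive semidefinite.

Put $\Delta(z,z')=\Psi(z+z')-\Psi(z)-\Psi(z')$. Then

$$\mathcal Lp^2=p(\partial_z)p(\partial_{z'})\big[e^{\Psi(z)}e^\Delta e^{\Psi(z')}\big]\big|_{z=z'=0}.\tag{11}$$

It therefore suffices to prove $e^\Delta\succeq0$.

**Step 1: Discarding non-simple splits.** Expanding $\Delta$ gives $z\cdot z'$ and a sum over splits of trees. By goodness,

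$$\|\Delta-\Delta_0\|\le C\zeta,\qquad\Delta_0=\sum_{|\alpha|,|\alpha'|\le d}\Gamma_{\alpha\alpha'}\,P_\alpha(z)\cdot P_{\alpha'}(z').$$

Here $\Delta_0$ keeps the simple splits and drops their Wick ordering. The coefficient matrix $\Gamma$ is symmetric and independent of $N$ and $T$. Lemma B.1(a) gives $\|\Delta_0\|\le C$, and so $\|e^\Delta-e^{\Delta_0}\|\le C\zeta$.

Let $y=z+\nabla\Psi_3(z)$, and define $y'$ likewise. The part of $\Delta_0$ of degree at most two in each argument is

$$y\cdot y'+\eta\sum_\omega P_\omega(z)\cdot P_\omega(z')-\vartheta\sum_sP_s(z)\cdot P_s(z').\tag{12}$$

**Step 2: Choosing the higher cumulants.** Define

$$\Delta_1=(1-\eta)\,y\cdot y'-\vartheta\sum_sP_s(y)\cdot P_s(y').$$

This also expands in the products $P_\alpha(z)\cdot P_{\alpha'}(z')$. By (12), the part of $\Delta_0-\Delta_1$ of degree at most two in each argument is $\eta(y\cdot y'+\sum_\omega P_\omega(z)\cdot P_\omega(z'))$. Its coefficient matrix is positive definite, uniformly in $\chi$.

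For $|\alpha|=j$, the tree of $|P_\alpha|^2$ has exactly one edge that divides its leaves evenly. Every other edge has more than $j$ leaves on one side. Consider the principal submatrix of the coefficient matrix of $\Delta_0-\Delta_1$ indexed by degrees at most $j$. The constant $K_j$ enters it only by adding $K_jI$ to the last diagonal block, and later constants do not enter it at all.

By Schur complements, we can choose $K_3,K_4,\dots,K_d$ successively so that the whole coefficient matrix is positive definite. These choices depend only on $S,d,C_0,\eta$. Hence $\Delta_0-\Delta_1\succeq0$.

**Step 3: The negative term.** Put $u=\sqrt{1-\eta}\,y$ and $\Pi=2\sum_s\tilde B_s^\top\tilde B_s$. Then

$$\Delta_1=u\cdot u'-\tfrac12(1-\eta)\langle u\otimes u,\Pi(u'\otimes u')\rangle.$$

For a pair $e\subseteq[j]$, let $\Pi_e$ act as $\Pi$ on those two factors of $(\mathbb R^N)^{\otimes j}$. In the variables $u,u'$, the kernel $e^{\Delta_1}$ is block diagonal. There are $j!/(2^ll!(j-2l)!)$ matchings with $l$ pairs. Its $j$th block is therefore the restriction to symmetric tensors of

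$$\frac1{j!}\sum_{\text{matchings }\mathfrak m\text{ of }[j]}(-(1-\eta))^{|\mathfrak m|}\prod_{e\in\mathfrak m}\Pi_e.$$

Goodness gives $0\preceq\Pi\preceq(1+C\zeta)I$, and $\|\Pi_e\Pi_{e'}\|\le C\zeta$ for distinct overlapping pairs. Operators on disjoint pairs commute. The sum thus differs by at most $C\zeta$ from the product of $I-(1-\eta)\Pi_e$ over all pairs, taken in any order.

For small $\zeta$, these factors have spectrum in $[\eta/2,1]$. They commute up to $C\zeta$, and so do their square roots, by the binomial series. Their product is then within $C\zeta$ of $A^\top A$, where $A$ is the product of the square roots. Since $\|A^{-1}\|\le C$, each block is at least $cI$.

Finally, $u^{\otimes j}$ equals $(1-\eta)^{j/2}z^{\otimes j}$ plus higher-degree terms whose coefficient matrices have bounded norm. Substituting $u=u(z)$ is thus a block-triangular transformation with bounded inverse. So $e^{\Delta_1}\succeq cI$ in the variables $z,z'$ as well. By Step 2,

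$$e^{\Delta_0}=e^{\Delta_1}+e^{\Delta_1}\big(e^{\Delta_0-\Delta_1}-1\big)\succeq cI.$$

Step 1 gives $e^\Delta\succeq0$ for small $\zeta$. Hence $\mathcal L$ is a pseudo-expectation of degree $2d$ on $\mathbb R^N$.

### B.5. Moment Estimates

For $\deg p\le d$, put $\hat p(v)=\mathcal L[p(x+v)]$. Leibniz's rule in (11) gives

$$\mathcal Lp^2=\hat p(\partial_z)\hat p(\partial_{z'})e^\Delta\big|_{z=z'=0}\le C\|\hat p\|^2,\tag{13}$$

where $\|\hat p\|$ is the Euclidean norm of the symmetric coefficient tensors.

**The norm.** Let $q=(1+|x|^2/N)/2$. For $p=|x|^2-N$, we have $\hat p=|v|^2$, so $\mathcal L(q-1)^2\le C/N$. Since $\|\Delta\|\le C$, all entries of the cumulant tensors are bounded. All monomial moments of degree at most $2d$ are then bounded, and so is $\mathcal Lq^j$ for $j\le d$. Factoring $\varphi(q)-\varphi(1)$ and applying Cauchy–Schwarz gives

$$\mathcal L\varphi(q)\to\varphi(1)\quad\text{for each fixed polynomial }\varphi\text{ of degree at most }4D.\tag{14}$$

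**The equations.** Write $P_s(x)_i=x^\top Qx$ with $Q=Q_{s,i}$ symmetric, and set

$$f=f_{s,i}=x^\top Qx-\operatorname{tr}Q-\chi_sx_i.$$

Then $\mathcal Lf=0$ and $\hat f(v)=v^\top Qv-\chi_sv_i$, which has bounded norm. Apply $\hat f(\partial_z)$ at zero. With $e_i$ the $i$th coordinate vector, this sends

$$z\mapsto-\chi_se_i,\qquad P_\omega\mapsto2\tilde B_\omega\tilde B_s^\top e_i=\mathbf 1_{\omega=s}\,e_i+O(\zeta),\qquad y\mapsto O(\zeta),$$

where errors are in Euclidean norm. In (13), only the kernel (12) and the term $(z\cdot z')^2/2$ contribute, up to $O(\zeta)$. The latter contributes $2\|Q\|_F^2=1+O(\zeta)$. For small $\zeta$, we obtain

$$\mathcal Lf^2=1+\eta-\vartheta+O(\zeta)\le5\eta.$$

Moreover,

$$\widehat{f^2}(v)=\mathcal Lf^2+4\mathcal L[fx]\cdot Qv+4|Qv|^2+\hat f(v)^2.$$

This has bounded coefficient norm, because $|\mathcal L[fx]|^2\le\mathcal Lf^2$. By (13), $\mathcal Lf^4\le C$. Cauchy–Schwarz and (14) now give, uniformly in $s,i$,

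$$\mathcal L[q^{2D-4}f_{s,i}^2]\le5\eta+o(1).\tag{15}$$

Goodness also gives $\sum_i(\operatorname{tr}Q_{s,i})^2\le\zeta^2N$.

### B.6. Passing to the Sphere

Use the inverse stereographic projection

$$w_0=\frac{1-q}q,\qquad w=\frac x{q\sqrt N},$$

which satisfies $w_0^2+|w|^2=1$ identically. For $\deg p\le2D$, define

$$\tilde{\mathbb E}p=\frac{\mathcal L[q^{2D}p(w_0,w)]}{\mathcal Lq^{2D}}.$$

The expression inside the numerator is a polynomial in $x$. It is a square if $p$ is a square, and it is zero if $p$ vanishes on the sphere. The denominator tends to one. Thus $\tilde{\mathbb E}$ is a pseudo-expectation on the sphere, and (14) gives $\tilde{\mathbb E}w_0^2=o(1)$.

Finally,

$$\sqrt N\,T^s(w,w)-\chi_sw=\frac{(f_{s,i}+\operatorname{tr}Q_{s,i})_{i\le N}+\chi_s(1-q)x}{q^2\sqrt N}.$$

By (14), (15) and the sum-of-squares inequality $|a+b+c|^2\le3(|a|^2+|b|^2+|c|^2)$,

$$\sum_s\tilde{\mathbb E}\big|\sqrt N\,T^s(w,w)-\chi_sw\big|^2\le3S(5\eta+\zeta^2)+o(1).$$

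Choose $\eta$ small, then the constants $K_j$, then $\zeta$. Lemma B.2 completes the proof of Proposition 2. ∎

## Appendix C. A Collection of Probabilistic Tools

We use Gaussian isoperimetry, concentration of Lipschitz functions on Gaussian space and on products of spheres, and the Gordon–Chevet inequality in their textbook forms (Ledoux 2001, Vershynin 2018). The other probabilistic results are stated below.

**Lemma C.1 (Gaussian min-max theorem; Thrampoulidis et al. 2015).** Let the matrix $W$ and vectors $g,h$ have independent standard Gaussian entries. Let $\mathcal S,\mathcal U$ be compact and $\psi$ continuous. Put

$$A=\min_{x\in\mathcal S}\max_{u\in\mathcal U}\{u^\top Wx+\psi(x,u)\},\qquad A'=\min_{x\in\mathcal S}\max_{u\in\mathcal U}\{|x|g^\top u+|u|h^\top x+\psi(x,u)\}.$$

Then $\mathbb P(A<v)\le2\mathbb P(A'\le v)$ for every $v$. If both sets are convex and $\psi$ is convex–concave, then also $\mathbb P(A>v)\le2\mathbb P(A'\ge v)$.

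**Lemma C.2 (Spiked singular values; Benaych-Georges and Nadakuditi 2012).** Let $M$ be as in Assumption 2, and let $G$ have independent $N(0,1/n)$ entries. In probability, $\sigma_a(M+sG)\to y_a(s)$ for $a\le k$, and $\sigma_j(M+sG)\to2s$ for each fixed $j>k$. Since $\|G\|\to2$, the convergence is uniform for bounded $s\ge0$.

**Lemma C.3 (Gaussian matrix series; Tropp 2015, Theorem 4.1.1).** If $Z\in\mathbb R^{d_1\times d_2}$ has centered, jointly Gaussian entries, then

$$\mathbb E\|Z\|\le\sqrt{2\log(d_1+d_2)\,\max\big(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\big)}.$$

**Lemma C.4 (Restricted isometry; Candès and Plan 2011).** For each $\varepsilon\in(0,1)$ there is $C$ such that, if $m\ge Cjn$, then w.h.p. $\big||\mathcal AZ|^2-\|Z\|_F^2\big|\le\varepsilon\|Z\|_F^2$ for all $Z$ of rank at most $j$.
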